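# The Price of Learned Endpoints: Sharp Noise Amplification for Piecewise Linear Nodes and Free-Knot Splines up to Cubics

Claude

*Autonomous unpublished manuscript*

## Abstract

A node of a Parametric Piecewise Linear Network (PPLN) learns the endpoints of its segments, and Song et al. (2024) bound its pointwise error by a multiple of the noise level. We determine the best possible multiple, up to constants, for global minimizers of the $\ell^p$ loss of one node. Suppose the samples are nearly equispaced, with at least five per segment. Then the worst-case error at the samples is of order $(h/\ell)^{1/p}$ times the noise level, where $h$ and $\ell$ count the samples in the longest and shortest true segments. The constants do not depend on $p$ or on the numbers of segments and samples. We also determine how spare segments reduce this factor.

For free-knot splines under the integral loss, we find the order of the amplification on every mesh up to degree three, and its worst-case dependence on the mesh ratio in every degree. Quadratic and cubic splines tolerate an isolated short interior segment, but not two adjacent ones.

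## 1 Introduction

A membrane potential rests for long periods and spikes briefly. Song et al. (2024) model it by a piecewise linear function with jumps and learned endpoints, two features that separate their PPLNs from Kolmogorov–Arnold Networks (KANs). Their Theorem 3.1 states that annealed gradient descent, started near the truth, converges to a least-squares minimizer with error $O(\max_j|\psi_j|)$, where the $\psi_j$ are the noise values. The constant in their proof comes from linear regression on the true segments.

This paper asks how small that constant can be, uniformly over signals. Learned endpoints are a shared resource. A minimizer may take an endpoint away from a brief, tall spike and spend it on weak noise in a long, quiet segment. We turn this into a lower bound for every mesh. We then prove that the bound is tight, so errors cannot build up along a long chain of misplaced endpoints.

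All results concern bounded worst-case noise and $1\le p<\infty$. The contributions are these:

- For a PPLN node with nearly equispaced samples, at least five per segment, we give matching lower and upper bounds on the error of global minimizers at the samples. They cover every mesh and every number of spare segments.
- We show that the lower-bound example survives integral normalization and, for bounded coefficients, smoothing at large temperature.
- For splines under the integral loss, we give matching bounds on every mesh up to degree three. In higher degrees both bounds hold but need not match, and a quartic example shows that the cubic formula does not continue.
- We deduce, in every degree, that a best $L^p$ free-knot spline is uniformly as accurate, up to a constant, as the best spline with equally many equispaced knots.

## 2 Related work

**Fixed knots.** De Boor (1976) bounded the uniform norm of the least-squares spline projector by a constant times the square root of a global mesh ratio. Shadrin (2001) proved de Boor's conjecture that no dependence on the mesh is needed. Huang (2003) used this kind of stability in regression. These results concern linear projections. Ours show that once the knots are learned, a square root of the mesh ratio returns and cannot be removed.

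**Free knots.** Barrow and Smith (1978) found the asymptotic $L^2$ error of best free-knot splines. Acharya et al. (2016) bound the mean squared error of segmented regression. Neither result controls the maximum error. Cattaneo et al. (2022) show that greedy regression trees are inaccurate pointwise because random noise creates small cells. Our mechanism is the loss of a true segment.

**Uniform error of nonlinear least squares.** Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) bound uniform errors by comparing a minimizer with a local perturbation of itself. We use that principle too. Peng's work is the closest to our lower bound: under random noise, it gives an example in which enlarging a ReLU network improves the uniform rate, although the smaller network already represents the target. We know of no earlier matching bounds in terms of the mesh for a fixed knot budget.

**Borrowed tools.** Comparing two solutions through swaps is standard in local search (Arya et al., 2004). Replacing several knots by fewer knots with the same moments is the mechanism of Gaussian quadrature. The B-spline facts we use are classical (de Boor, 2001; Ramshaw, 1989).

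## 3 Method

### 3.1 Overview

Functions in both models below are right-continuous piecewise polynomials on $[0,1]$. Each model has a measure $\mu$ and a rule for counting knots in $(0,1)$.

**The PPLN model.** The pieces are affine. Each point where the piece changes counts as one knot, with or without a jump. The measure $\mu$ counts the samples $0=\tau_1<\dots<\tau_m=1$.

**The spline model of order $k\ge1$.** The pieces have degree less than $k$. A point counts as $k-j$ knots if the lowest derivative that jumps there has order $j$. The measure $\mu$ is Lebesgue measure.

A mesh $\Delta$ consists of points $0=t_0<\dots<t_n=1$ with $n\ge2$. Its segments are $I_i=[t_{i-1},t_i)$, the last one closed, and their sizes are $h_i=\mu(I_i)$. Let $S(\Delta)$ be the linear space of functions with at most one knot at each interior $t_i$ and none elsewhere.

We observe $v=V^\star+\psi$ with $V^\star\in S(\Delta)$. Given $r\ge0$ spare knots, a function is *admissible* if it has at most $n-1+r$ knots. A *fit* $\hat V$ is an admissible minimizer of
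$$\mathcal L(V)=\int|V-v|^p\,d\mu .$$
Fits exist. In the PPLN model there are finitely many partitions of the samples, and for splines existence is classical (Rice, 1969). The setting of Song et al. is the PPLN model with $p=2$ and $r=0$.

### 3.2 Noise amplification

Define
$$\Lambda=\sup\big\{\|\hat V-V^\star\|_\infty:\ V^\star\in S(\Delta),\ \|\psi\|_\infty\le1,\ \hat V\text{ a fit}\big\}.$$
Norms are taken with respect to $\mu$, so the PPLN error is measured at the samples. This is unavoidable, since samples cannot locate a jump inside a gap.

Let $h$ be the $(r+1)$-th largest, with repetitions, of the numbers
$$h_i/j,\qquad 1\le i\le n,\quad j=1,2,\dots$$
For $r=0$, this is the size of the largest segment. Let
$$\ell_s=\min\Big\{h_1,\ h_n,\ \min_{1\le i\le n-s+1}(h_i+\dots+h_{i+s-1})\Big\},$$
where an empty minimum is ignored. In particular, $\ell_1$ is the size of the smallest segment.

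> **Even Sampling Assumption.** The largest gap between consecutive samples is at most $c$ times the smallest, and every segment contains at least five samples.

**Theorem 3.1.** In the PPLN model under this assumption, for all $\Delta$, $r\ge0$ and $1\le p<\infty$,
$$C^{-1}\max(1,h/\ell_1)^{1/p}\ \le\ \Lambda\ \le\ C\max(1,h/\ell_1)^{1/p},$$
where $C$ depends only on $c$.

**Theorem 3.2.** In the spline model, put $s=\lceil k/2\rceil$ and $\bar s=\min(s,2)$. For all $\Delta$, $r\ge0$ and $1\le p<\infty$,
$$C^{-1}\max(1,h/\ell_s)^{1/p}\ \le\ \Lambda\ \le\ C\max(1,h/\ell_{\bar s})^{1/p},$$
where $C$ depends only on $k$. The bounds match on every mesh if $k\le4$. They match for every $k$ if the first or last segment is a shortest one.

Each lower bound is attained by an instance on which every fit has the stated error. The proofs are in the appendix.

### 3.3 Stealing an endpoint

For the lower bounds, the signal has a feature of height $H$ and size $\ell$. Dropping it saves a knot and costs about $H^p\ell$. The noise has enough features to consume all spare knots and the saved one, and ignoring any of them costs about $h$. So a fit gives up part of the signal until $H$ reaches order $(h/\ell)^{1/p}$.

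For splines, the feature is a B-spline. Of its $k+1$ knots, $s+1$ belong to the signal and $k-s\le s$ are new. Subtracting it trades the former for the latter, which explains the threshold $\lceil k/2\rceil$.

### 3.4 Exchanging endpoints

For the upper bounds, repairing a bad segment takes knots that must be found elsewhere. We perturb $V^\star$ inside $S(\Delta)$ so that it agrees exactly with $\hat V$ near many anchor points. We can then switch between the two functions at these anchors without creating knots. A bounded number of switches pays for any one repair, however large $n$ is. This bounds the loss on each segment, and a second, local argument converts loss into pointwise error.

## 4 Evaluation

We apply the theorems to three design questions and then vary their hypotheses. No experiments are involved.

### 4.1 Task I: recovering a spike

**Task description.** Take $m\ge10$ equispaced samples, two segments with $5$ and $m-5$ samples, and $r=0$.

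**Results and discussion.** Theorem 3.1 gives $\Lambda\asymp m^{1/p}$. This is the largest possible order, because $\mathcal L(\hat V)\le\mathcal L(V^\star)$ always gives $\Lambda\le2m^{1/p}$.

Song et al. assume that the samples in each true segment satisfy
$$\frac{\sum_{a<b}|\tau_a-\tau_b|}{\sum_{a<b}(\tau_a-\tau_b)^2}\le\frac{c_0}{\max_{a,b}|\tau_a-\tau_b|}.\tag{1}$$
Equispaced samples satisfy (1) with $c_0=2$. Hence their error bound cannot hold uniformly over signals with a constant depending only on $c_0$ and $n$.

More generally, under even sampling, $\Lambda$ stays bounded exactly when $p^{-1}\log(h/\ell_1)$ stays bounded above. The $\ell^1$ loss has the worst order of amplification.

### 4.2 Task II: choosing the number of segments

**Task description.** Fix $p$ and add spare segments to an evenly sampled node until its error is of the order of the noise.

**Results and discussion.** Equation (4) below gives $m/(n+r+1)\le h\le m/(r+1)$. So order $m/\ell_1$ segments are necessary and sufficient. In the worst case, a node with learned endpoints needs as many segments, up to a constant, as a uniform grid at the resolution of the shortest spike.

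### 4.3 Task III: learning a spline grid

**Task description.** Fit a single spline, such as a KAN activation (Liu et al., 2024), with free knots and $r=0$.

**Results and discussion.** Start from a uniform mesh with at least four segments. Shrink one interior segment to $\delta\le1$ times the length of the others. Then $\Lambda\asymp\delta^{-1/p}$ for linear splines, whereas $\Lambda\asymp1$ for quadratic and cubic splines. Shrinking two adjacent interior segments gives $\Lambda\asymp\delta^{-1/p}$ in all three cases.

The uniform mesh itself yields a statement about arbitrary targets.

**Corollary 4.1.** Let $v$ be bounded and measurable. Let $\hat V$ be any best $L^p$ approximation to $v$ by splines of order $k$ with at most $n-1$ knots, and let $\Delta_n$ be the uniform mesh. Then
$$\|v-\hat V\|_\infty\le C_k\inf_{V\in S(\Delta_n)}\|v-V\|_\infty .$$

*Proof.* Apply Theorem 3.2 with $V^\star=V$ and $\psi=v-V$, after scaling. ∎

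By the classical estimates for uniform meshes (de Boor, 2001), these fits therefore converge uniformly for every continuous $v$, at rate $O(n^{-k})$ when $v\in C^k$.

### 4.4 Ablation studies

Song et al. modify the node in two ways. *Integral normalization* adds a constant so that the unsmoothed node has a prescribed integral. *Smoothing* blends each line with its two neighbors, with weights $(1+e^{Td})^{-1}$, where $d$ is the distance to the shared endpoint. Neither removes the obstruction.

**Proposition 4.2.** In Theorem 3.1, suppose that $h\ge12$ and that the interior true endpoints lie midway between samples. There is an instance with $\|\psi\|_\infty\le1$ on which the error is at least $(h/\ell_1)^{1/p}/C$ if the node is normalized to the true integral of $V^\star$, smoothed, or both. This holds whenever the residual norm is within a factor $3/2$ of its infimum. For smoothing, the coefficients are confined to any sufficiently large box, and $T$ is then taken sufficiently large.

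Balanced segments do not suffice under the weaker sampling condition (1).

**Proposition 4.3.** For $m=6d$ with $d\ge2$, there are two segments of equal duration and equal sample count that satisfy (1) with $c_0=2$ and have $\Lambda\ge d^{1/p}/80$ at $r=0$.

Finally, the lower bound of Theorem 3.2 stops being tight at degree four.

**Proposition 4.4.** Let $k=5$ and $r=0$, with interior mesh points $\frac12-\delta,\ \frac12,\ \frac12+\delta$ and $\delta\le\frac14$. Then $h=\ell_3$, but $\Lambda\to\infty$ as $\delta\to0$, for each $p$.

## 5 Conclusion and Future Work

Under even sampling, the worst-case cost of learning a node's endpoints is determined by the ratio $h/\ell_1$ and the loss exponent. The number of segments causes no further loss. The same holds for splines up to cubics, with $\ell_2$ replacing $\ell_1$ in degrees two and three. A formula valid on every mesh in degree four and above remains open.

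## A Appendix

### A.1 Limitations

Like the theorem of Song et al., our results concern the coefficients of one node rather than the weights of a deep network. We do not analyze gradient descent. The lower bounds choose the signal relative to the noise level, so they say nothing about a fixed signal as the noise tends to zero. The spline results use the integral loss, not a sampled loss.

### A.2 Preliminaries

Constants $C$ depend only on $c$ or $k$ and may change from line to line. We take $\|\psi\|_\infty\le1$, put $e=\hat V-V^\star$, and write $\mathcal L(V,A)$ for the loss on a set $A$. We freely use Jensen's inequality and the equivalence of norms on polynomials of degree less than $k$.

**Affine functions.** A *run* is a set of consecutive samples. If $J\subset J'$ are runs with $|J|\ge2$ and $|J'|\le4|J|$, then every affine $\pi$ satisfies
$$\max_{J'}|\pi|\le\frac{19c}{|J|}\sum_J|\pi|.\tag{2}$$
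To see this, let $g$ be the smallest gap and $d=|J|$. Pairing the $i$-th and $(i+\lceil d/2\rceil)$-th samples gives
$$\sum_J|\pi|\ge\lfloor d/2\rfloor\lceil d/2\rceil g|\pi'|\ge\tfrac29d^2g|\pi'|.$$
Combine this with $\max_{J'}|\pi|\le\min_J|\pi|+4dcg|\pi'|$.

Next let $x<y<z$ with $\lambda=(z-y)/(y-x)\le c$, where $c\ge1$. Since $\pi(z)=(1+\lambda)\pi(y)-\lambda\pi(x)$, all reals $a,b$ satisfy
$$\max\{|\pi(x)-a|,\ |\pi(y)-a|,\ |\pi(z)-b|\}\ge\frac{|b-a|}{4c}.\tag{3}$$

**Splines.** We use three standard facts.

- **(S1)** The B-splines of a knot sequence are nonnegative, sum to one, and form a basis. The B-spline $N$ with knots $y_0\le\dots\le y_k$ is supported on $[y_0,y_k]$ and satisfies $\int N\varphi^{(k)}=(k-1)!\,(y_k-y_0)\,[y_0,\dots,y_k]\varphi$, where the brackets denote a divided difference.
- **(S2)** If $\sum b_jN_j$ equals a polynomial $\pi$ on an open subinterval of the support of $N_j$, then $b_j$ is the blossom of $\pi$ at the inner knots of $N_j$. Hence $|b_j|\le C\sup_U|\pi|$ for any interval $U$ of positive length containing those knots.
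- **(S3)** A spline $V$ has at most $a$ knots at $y$ exactly when the distribution $V^{(k)}$ is, near $y$, a combination of $\delta_y,\dots,\delta_y^{(a-1)}$. So $V^{(k)}$ annihilates test functions that vanish at the knots with their multiplicities.

**Cells.** Let $a_i$ of the $r+1$ largest quotients $h_i/j$ come from segment $i$. Then
$$\sum_ia_i=r+1,\qquad a_ih\le h_i\le(a_i+1)h.\tag{4}$$

Finally, the noise $\psi\equiv1$ makes $v$ admissible, so $\Lambda\ge1$ always.

### A.3 Proof of Theorem 3.1: lower bound

Since $\Lambda\ge1$, we may assume $h\ge12$. Put
$$\ell=\ell_1,\qquad d=\lfloor h/3\rfloor-1\ge h/6,\qquad H=\frac{(h/\ell)^{1/p}}{144c^2}.$$
Let $V^\star$ equal $0$ and $H$ on alternate segments. At each interior endpoint, form a *stencil* from the last two samples of the preceding segment and the first sample of the next.

By (4), there are $r+1$ disjoint runs of $\lfloor h\rfloor$ samples, each inside a segment. In each run choose a *cell* of $3d$ consecutive samples, avoiding the first sample and the last two. The stencils and cells have pairwise disjoint convex hulls.

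Let $\psi$ be the step function with zero integral over $[0,1]$ that jumps once per cell, midway between its samples $2d$ and $2d+1$. The jumps are alternately $+1$ and $-1$, so $|\psi|\le1$.

Switch the value of $V^\star$ on a smallest segment to the other level, which removes at least one knot, and add $\psi$. The resulting *witness* $U$ is admissible, and $\|U-v\|_p=H\ell^{1/p}$.

There are $n+r$ hulls, so every admissible $V$ is affine on one of them. If that hull is a cell, apply (3) to its $d$ disjoint triples $(j,j+d,j+2d)$. This gives
$$\|V-v\|_p\ge\frac{d^{1/p}}{4c}\ge\frac{h^{1/p}}{24c}>\|U-v\|_p.\tag{5}$$
Every fit is therefore affine on a stencil, and (3) gives $\|e\|_\infty\ge H/(4c)$. ∎

### A.4 Proof of Theorem 3.2: lower bound

Put $\ell=\ell_s$. We may assume $h>12\ell$.

**Step 1: a removable feature.** We construct a closed interval $R\subset[0,1]$ of length at most $3\ell$, an integer $q$, a spline $u\in S(\Delta)$ with knots in $R$, and a function $0\le N\le1$ supported in $R$. They will have these properties:

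1. $R$ contains at least $q+1$ interior mesh points.
2. $u-N$ has at most $q$ knots.
3. Every spline with at most $q$ knots in the interior of $R$ is at uniform distance at least $\gamma=\gamma(k)>0$ from $u$ on $R$.

If $\ell=h_1$, take $R=[0,2\ell]$, $q=0$ and $u=N=(1-t/\ell)_+^{k-1}$. The case $\ell=h_n$ is symmetric.

Otherwise $\ell=t_{i+s}-t_i$ for two interior mesh points. Use the coordinate $x=(t-t_i)/\ell$, and take $R=\{-1\le x\le2\}$ and $q=k-s\le s$. Let $N$ be the B-spline whose knots are these $s+1$ consecutive mesh points and $q$ copies of $x=2$. Let $u\in S(\Delta)$ agree with $N$ for $x<2$ and have no further knots. Properties 1 and 2 follow.

For property 3, let $V$ have at most $s$ knots in $(-1,2)$. Choose a monic $Q$ of degree $s$, with all roots in $[-1,2]$, that vanishes at these knots with multiplicity. Fix a smooth cutoff $\chi$ supported in $(-1,2)$ and equal to one near $[0,1]$. Put $\varphi=\chi Q\,(x-2)^q$.

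At the knots of $N$, with multiplicity, $\varphi$ agrees with a monic polynomial of degree $k$. Its divided difference is therefore $1$. By (S1) and (S3), $\int(u-V)\varphi^{(k)}dx\ge1$. Since $|\varphi^{(k)}|\le C$, property 3 follows.

Let $b$ be the number of interior mesh points in $R$. By the definition of $\ell_s$, we have $q+1\le b\le3s+1$. Call the other $n-1-b$ interior mesh points *locks*.

**Step 2: the noise.** Divide each segment with $a_i\ge1$ into $a_i$ equal cells. By (4), their lengths lie in $[h,2h]$. Divide the central interval of length $h/2$ in each cell into $3s+1$ equal open *slots*. The slots miss $R$, because $3\ell<h/4$. Select $r+b-q$ slots, at least one per cell.

The selected centers, the locks, $0$ and $1$ form a sequence $(y_j)$ with gaps at most $9h$. Extend it outside $[0,1]$ with spacing $h$. Let $N_j$ be the B-spline with knots $y_j,\dots,y_{j+k}$, and put $\psi=\sum_j(-1)^jN_j$, so that $|\psi|\le1$.

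By (S1), the jump of $N_j^{(k-1)}$ at its knot $y_i$ is
$$(k-1)!\,(y_{j+k}-y_j)\Big/\prod_{j\le a\le j+k,\ a\ne i}(y_a-y_i).$$
This has sign $(-1)^{i-j}$, so the contributions to the jump of $\psi^{(k-1)}$ do not cancel. The term $j=i$ shows that this jump has size at least $(9h)^{1-k}$. Rescaling a slot, we find $\gamma'=\gamma'(k)>0$ such that $\psi$ is at $L^p$ distance at least $\gamma'h^{1/p}$ from polynomials of degree less than $k$ on each selected slot.

**Step 3: counting.** Put $H=\frac{\gamma'}4(h/\ell)^{1/p}$ and
$$V^\star=Hu+M\sum_{\text{locks }y}(t-y)_+^{k-1}.$$
Choose disjoint neighborhoods of the locks that miss $R$ and the slots. Take $M$ so large that $V^\star$ is farther than $\gamma H$ from polynomials of degree less than $k$ on each neighborhood.

The witness $v-HN$ has at most $q+(n-1-b)+(r+b-q)=n-1+r$ knots. Its residual norm is at most $3H\ell^{1/p}<\gamma'h^{1/p}$.

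Suppose an admissible $V$ has $\|V-V^\star\|_\infty<\gamma H$. Then it has a knot near every lock. It also has at least $q+1$ knots in $R$, since the sum over locks is a polynomial there. At most $r+b-q-1$ knots remain, so some selected slot has none. Hence $\|V-v\|_p\ge\gamma'h^{1/p}$, and $V$ is not a fit. ∎

### A.5 The exchange argument

**Reduction.** In the spline model, divide segment $i$ into $\lceil h_i/h\rceil$ equal parts. This adds at most $r$ points, because at most $r$ quotients exceed $h$. Parts of divided segments have lengths in $(h/2,h]$. So the new value of $\ell_{\bar s}$ is at least $\min(\ell_{\bar s},h/2)$.

In the PPLN model, use $h'=\max(\lceil h\rceil,10)$ in place of $h$, and divide the samples as equally as possible. The new parts have between $\lfloor h'/2\rfloor\ge5$ and $h'$ samples. The ratio of largest to smallest size is then at most $3\max(1,h/\ell_1)$.

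It therefore suffices to prove the upper bounds with $h=\max_ih_i$, for an arbitrary budget of at least $n-1$ knots. We use this notation through Section A.7.

Let $\kappa$ be the largest number of knots at one point: $\kappa=1$ for PPLNs and $\kappa=k$ for splines. To *patch* an interval is to replace the current function there by $V^\star$. This removes its knots inside the interval, adds those of $V^\star$, and adds at most $2\kappa$ at the ends.

**Proposition A.1.** In both models, $\|e\|_{L^p(I)}\le Ch^{1/p}$ for every segment $I$.

*Proof.* It suffices to show $\mathcal L(\hat V,I)\le C^ph$. Suppose that $V$ equals $\hat V$ on $I$, has at least $2\kappa$ fewer knots, and satisfies $\mathcal L(V)\le\mathcal L(\hat V)+X$. Patching $I$ in $V$ gives an admissible function, so optimality implies
$$\mathcal L(\hat V,I)\le X+h.\tag{6}$$

**Step 1: crowded segments.** Suppose some segment contains at least $4\kappa$ knots of $\hat V$ in its interior. Patching it frees at least $2\kappa$ knots. By optimality the loss of $\hat V$ on it is at most $h$, and (6) with $X=h$ handles all other segments. From now on, assume that no segment is crowded in this sense.

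**Step 2: anchors.** We group consecutive segments into *windows* of measure at most $\alpha h$, with $\alpha$ constant. For each window $W$ we find $w_W\in S(\Delta)$, vanishing outside $W$, such that
$$w_W=e\ \text{ on an open subinterval of }W,\qquad\|w_W\|_p\le C\|e\|_{L^p(W)}.\tag{7}$$

In the PPLN model, the windows are the segments. The fit cuts a segment into at most four pieces. One piece contains at least a quarter of its samples, and hence at least two. Extend the affine function $e$ from this piece to the whole segment, and by zero outside. Then (2) gives (7).

In the spline model, we may assume $6kh\le1$, since otherwise $\mathcal L(\hat V)\le1<6kh$. Greedy grouping gives windows with lengths between $6kh$ and $(12k+1)h$.

Start at the segment containing the midpoint of $W$. Consider the segments at most $k-1$ positions away. If the longest is more than twice as long as the current segment, move to it and repeat. Each move advances by at most $k-1$ times the new length, and the new lengths sum to at most $2h$. The walk thus stops at a segment $I$ lying within $(2k-1)h$ of the midpoint. Its $k-1$ neighbors on each side lie in $W$ and have length at most $2|I|$.

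On some interval $J\subset I$ with $|J|\ge|I|/(4k)$, the error $e$ is a polynomial $\pi$. Let $w_W$ be the combination of the $k$ B-splines of $\Delta$ active on $I$ that equals $\pi$ on $I$. Their supports lie in an interval of length $C|J|$ containing $J$. So (S2) gives $|w_W|\le C|J|^{-1/p}\|e\|_{L^p(J)}$, and (7) follows.

**Step 3: switching.** Call $W$ *good* if $\mathcal L(\hat V,W)\le\alpha h$, and *bad* otherwise. Put
$$\tilde V=V^\star+\sum_{W\text{ good}}w_W\in S(\Delta).$$
On good windows, (7) gives $\mathcal L(\tilde V,W)\le D$ with $D=C^ph$. On bad windows, $\mathcal L(\tilde V,W)\le\alpha h<\mathcal L(\hat V,W)$.

In each good window choose an *anchor*, a point near which $\tilde V$ and $\hat V$ are the same polynomial. The anchors cut $[0,1]$ into *stretches*. Switching from $\hat V$ to $\tilde V$ on any set of stretches creates no knot at an anchor. A stretch consists of whole bad windows and parts of at most two good ones. Hence switching it raises the loss by at most $2D$.

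A segment in a good window needs no argument. Let $I$ lie in a bad window, within the stretch $G$. Switching $G$ changes the loss by at most $2D+\alpha h-\mathcal L(\hat V,I)$. Call a stretch other than $G$ a *donor* if $\hat V$ has more knots in it than $\tilde V$ has.

If there are at least $2\kappa$ donors, switch exactly $2\kappa$ of them. Then (6) applies with $X=4\kappa D$.

Otherwise, switch $G$ and all donors. On every stretch, the result has no more knots than $\tilde V$, so it is admissible. Optimality gives $\mathcal L(\hat V,I)\le4\kappa D+\alpha h$. ∎

### A.6 Proof of Theorem 3.1: upper bound

The fit divides the samples into *fitted runs*. Any assignment of lines to at most that many runs is admissible.

Fix a segment $I$ with $d$ samples, and put $E=(h/d)^{1/p}\ge1$. The fitted runs cut $I$ into *parts*, and $e$ is affine on each. By (2), or trivially for a single sample, it suffices to show
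$$\|e\|_{L^p(J)}\le CE|J|^{1/p}\quad\text{for every part }J.$$

**(a)** If $|J|\ge d/3$, this follows from Proposition A.1.

**(b)** If $J$ contains neither end sample of $I$, it is a whole fitted run. Using $V^\star$ on it is admissible, so $\mathcal L(\hat V,J)\le|J|$.

**(c)** Otherwise, by symmetry, $J$ is the first part and $|J|<d/3$. Let $J'$ be the next part.

If $|J'|\le|J|$, then $J'$ is a whole fitted run. Transfer $J$ to that run and use $V^\star$ on $J\cup J'$. Optimality gives $\mathcal L(\hat V,J)\le2|J|$.

If $|J'|>|J|$, then $|J'|\ge2$ and $J'$ falls under (a) or (b). Extend its fitted line across $J$. By (2), this line is within $CE$ of $V^\star$ on $J$. Optimality gives $\mathcal L(\hat V,J)\le(CE+1)^p|J|$. ∎

### A.7 Proof of Theorem 3.2: upper bound

A spline can have a tall, narrow error with small loss. Two lemmas show that a fit can remove such an error without extra knots. All polynomials in this section have degree less than $k$.

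**Lemma A.2.** Let $|\pi_\pm|\le\eta$ on $[-3,3]$, and take a list of $k$ points in $[-2,2]$, with repetitions allowed. There is a unique spline with knots from this list that equals $\pi_-$ to their left and $\pi_+$ to their right. This *bridge* is bounded by $C\eta$ on $[-3,3]$.

*Proof.* Add $k$ copies each of $-3$ and $3$ to the list. Of the resulting $2k$ B-splines, exactly the first $k$ are active on the leftmost interval, and exactly the last $k$ on the rightmost. So $\pi_-$ and $\pi_+$ determine the two halves of the coefficient vector independently. Now apply (S2) and (S1). ∎

**Lemma A.3.** Suppose that, on $[-3,3]$, all knots of $\hat V$ and $V^\star$ lie in $[-1,1]$, and that $V^\star$ has at most $\bar s$ knots, all simple. Let $e=\pi_-$ to the left of $-1$ and $e=\pi_+$ to the right of $1$, where $|\pi_\pm|\le\eta$ on $[-3,3]$. Then some spline $V$ has no more knots than $\hat V$, equals $\hat V$ outside $[-2,2]$, and satisfies $|V-V^\star|\le C\eta$ on $[-3,3]$.

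*Proof.* Let $q$ and $d$ count the knots of $\hat V$ and $V^\star$ in $[-1,1]$.

If $q+d\le k$, then $e$ is a bridge, and $V=\hat V$ works. If $q\ge k$, add to $V^\star$ a bridge whose list includes the knots of $V^\star$. The sum has at most $k$ knots there.

The remaining case is $d=2$, $q=k-1$ and $k\ge3$. Let $a,b$ be the knots of $V^\star$, and let $\beta(x-a)_+^{k-1}$ be its truncated power at $a$. Fix a large constant $M=M(k)$.

Suppose $|\beta(a-b)|\le M\eta$. Replace this term by $\beta(x-b)_+^{k-1}$. That changes $V^\star$, and its right-hand polynomial, by at most $CM\eta$ on $[-3,3]$. The difference between $\hat V$ and the modified $V^\star$ has at most $k$ knots, so it is a bridge. Thus $V=\hat V$ works again.

Suppose instead that $|\beta(a-b)|>M\eta$. For a spline $w$ with outer polynomials $\pi_\pm$ and a polynomial $\varphi$, put
$$\Phi(\varphi)=\langle w^{(k)},\varphi\rangle/(k-1)!.$$
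Integration by parts on $[-3,3]$ shows that $\Phi$ depends only on $\pi_\pm$, and that $|\Phi(\varphi)|\le C\eta\sup_{[-3,3]}|\varphi|$. Define
$$\omega(x)=(x-b)(x-2)^{k-3},\qquad a'=a+\frac{\Phi((x-a)\omega)}{\beta\omega(a)+\Phi(\omega)}.$$
Since $|\beta\omega(a)|>M\eta$, a large $M$ ensures $|a'-a|\le\frac12$.

Let $w$ be the bridge whose list consists of $a$, $a'$, $b$ and $k-3$ copies of $2$. Then $V=V^\star+w$ has knots from the same list. By the choice of $a'$,
$$\frac{\langle V^{(k)},(x-a')\omega\rangle}{(k-1)!}=\beta(a-a')\omega(a)+\Phi((x-a')\omega)=0.$$
The roots of $(x-a')\omega$ are exactly the list with one copy of $a$ removed. By (S3), the highest-order term of $V^{(k)}$ that the list allows at $a$ must vanish. This also covers $a'=a$ and $a'=b$. Hence $V$ has at most $k-1=q$ knots there. ∎

**Completion of the proof.** Put $\ell=\ell_{\bar s}$ and $E=(h/\ell)^{1/p}\ge1$. An interval shorter than $\ell$ contains at most $\bar s$ interior mesh points, and it contains none if it contains $0$ or $1$.

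Extend $e$ by zero outside $[0,1]$. Fix $x\in(0,1)$ that is neither a mesh point nor a knot of $\hat V$, and define
$$B_\rho=(x-\rho,x+\rho),\qquad A(\rho)=\Big(\frac1{2\rho}\int_{B_\rho}|e|^p\Big)^{1/p}.$$
The ball $B_{\ell/4}$ meets at most three segments, so Proposition A.1 gives $A(\ell/4)\le CE$. If $\rho\le\ell/4$ and $B_\rho$ contains at least $2k+2$ knots of $\hat V$, then patching it is admissible, and so $A(\rho)\le2$.

Let $\rho_0\le\ell/4$ be the largest radius whose ball contains at most $2k+1$ knots of $\hat V$. By continuity of $A$, we have $A(\rho_0)\le CE$. List the distinct distances below $\rho_0$ from $x$ to knots of $\hat V$ and to mesh points, including $0$ and $1$, as $\rho_1>\dots>\rho_J$. Then $0\le J\le2k+3$. We claim that
$$A(\rho_{j+1})\le C\,(A(\rho_j)+1)\qquad(0\le j<J).\tag{8}$$

This is immediate if $\rho_{j+1}\ge\rho_j/4$. Otherwise, $e$ is a polynomial on each component of $\{\rho_{j+1}<|t-x|<\rho_j\}$. Both polynomials are bounded by $\eta=CA(\rho_j)$ on all of $B_{\rho_j}$.

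If $B_{\rho_j}\subset(0,1)$, rescale $\rho_{j+1}$ to $1$ and apply Lemma A.3. If the ball contains $0$, then $V^\star$ has no knot in it, and we continue the right-hand polynomial piece of $\hat V$ down to $0$. The endpoint $1$ is symmetric.

In each case we obtain an admissible function that equals $\hat V$ almost everywhere outside $B_{2\rho_{j+1}}$ and is within $C\eta$ of $V^\star$ inside. Optimality gives $A(2\rho_{j+1})\le C\eta+2$, which proves (8).

Finally, $e$ is a polynomial on $B_{\rho_J}$. Iterating (8) gives $|e(x)|\le CA(\rho_J)\le CE$. ∎

### A.8 Proofs for the ablation studies

**Proof of Proposition 4.2.** Use the instance of Section A.3. A smallest segment has duration at most $2c\ell/m$, and $\int\psi=0$. So normalization shifts the witness by at most $2cH\ell/m$. Its residual norm stays at most
$$H\ell^{1/p}+2cH(\ell/m)m^{1/p}\le3cH\ell^{1/p}=\frac{h^{1/p}}{48c}.$$
This is half the threshold in (5).

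Now let the coefficients lie in a box $[-B,B]$ containing those of the witness. At a sample at least $g/3$ from all interior endpoints, smoothing changes the value by at most $8Be^{-Tg/3}$. This applies to the witness at every sample, once any unused endpoints are placed in the middle third of a gap.

The $n+r$ hulls remain disjoint when enlarged by $g/3$. Hence every competitor is within $8Be^{-Tg/3}$ of an affine function on one hull. For large $T$, it has either residual norm at least $h^{1/p}/(25c)$ or error at least $H/(5c)$. The witness has residual norm at most $h^{1/p}/(47c)$, so the factor $3/2$ excludes the first alternative. ∎

**Proof of Proposition 4.3.** Let $t_1=\frac12$. Place $3d$ equispaced samples from $0$ to $\frac14$. Place $3d-1$ samples in $[\frac12,\frac12+\delta]$, including $\frac12$, and one sample at $1$. On the second segment, the best constant in (1) tends to $1$ as $\delta\to0$.

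Take $V^\star=2H(t-\frac12)_+$ with $H=d^{1/p}/10$, and let $\psi$ step from $0$ to $1$ after sample $2d$. For small $\delta$, the admissible function $\psi$ has residual norm at most $2H$. By (3), a function that is affine on $[0,\frac14]$ has residual norm at least $d^{1/p}/4>2H$. So every fit is affine on $[\frac14,1]$. Applying (3) at $\frac14,\frac12,1$ gives error at least $H/8$. ∎

**Proof of Proposition 4.4.** Rescale the domain to $[-D,D]$ with interior mesh points $-\epsilon,0,\epsilon$, where $\epsilon=1/D$. Suppose that $\Lambda\le\Lambda_0$ along a sequence $D\to\infty$. Fix $H$ large in terms of $\Lambda_0$.

Let $N$ be the B-spline with knots $-\epsilon,0,\epsilon,1,1,1$. Let $B$ be the bridge from $0$ to $1$ with knots $-\epsilon,0,\epsilon,1,1$. Its B-spline coefficients are $0$ or $1$, so $0\le B\le1$. Put $w=HN+B$ and $\psi=-B$, and let $V^\star\in S(\Delta)$ agree with $w$ for $x<1$.

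The witness $U=V^\star-w=v-HN$ has at most three knots, all at $1$. Its residual norm is at most $2H$, so a fit satisfies $\|\hat V-U\|_p\le4H$.

Write $\nu=(V^\star)^{(5)}=\sum c_i\delta_{x_i}$, where the $x_i$ are the roots of $\omega=x^3-\epsilon^2x$. For a polynomial $P$, put
$$F_P(x)=\nu(P)(x^2-\epsilon^2)+\nu(xP)\,x+\nu(x^2P).$$
Direct substitution gives
$$F_P(x_i)=c_i\omega'(x_i)P(x_i).\tag{9}$$
We have $\langle w^{(5)},\varphi\rangle=\int w'\varphi^{(4)}$ and $\int w'=1$. For $P_0=(x-1)^3$, this gives
$$F_{P_0}=S+24x,\qquad S=-24(1+\epsilon)H+O(1).$$

Let $Q$ be a monic cubic with all roots in $[-D,D]$ that vanishes at the knots of $\hat V$ with multiplicity. Write $\|Q\|$ for its largest absolute coefficient. Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$.

Testing $(U-\hat V)^{(5)}$ against $\chi(x/D)x^jQ$ gives, for $j=0,1$,
$$|\langle U^{(5)},x^jQ\rangle|\le CHD^{1-1/p}D^{j-2}\to0.$$
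Since $V^\star=U+w$, it follows that $F_Q=S'+24x+o(1)$ coefficientwise, where $S'=\nu(x^2Q)$. Testing $(V^\star-\hat V)^{(5)}$ against $\chi x^2Q$ gives $|S'|\le C\Lambda_0\|Q\|$.

By (9), the quadratic $Q-\omega$ interpolates $P_0F_Q/(S+24x)$ at the $x_i$. Hence $\|Q-\omega\|\le C(\Lambda_0\|Q\|+1)/H$, which forces $\|Q\|\le2$ for large $H$.

Pass to a subsequence along which $Q$, $S$ and $S'$ converge. The limit $Q=x^3+Q_2x^2+Q_1x+Q_0$ has real roots. Its lower terms form the quadratic Taylor polynomial at $0$ of
$$(x-1)^3\,\frac{a+\beta x}{1+\beta x},\qquad a=\lim\frac{S'}S,\quad\beta=\lim\frac{24}S<0.$$
Both $a$ and $\beta$ are $O(\Lambda_0/H)$. Expanding gives
$$Q_0=-a,\qquad Q_1=3a-(1-a)\beta,\qquad Q_2=O(|a|+|\beta|).$$
For large $H$, the sum of the squared roots is $Q_2^2-2Q_1\le7|a|-|\beta|$. By the arithmetic–geometric mean inequality, the same sum is at least $3|a|^{2/3}\ge7|a|$. This contradicts $\beta\ne0$. ∎
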